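# The Optimal Trade-off between Advice and Competitive Ratio for Paging, via Soft Predictions

Claude

*Autonomous unpublished manuscript*

## Abstract

How much must a paging algorithm be told about the future in order to be $c$-competitive? We settle this question for large caches. The number of advice bits that is necessary and sufficient per request is

$$b(c)=\sup_{\theta>0}\ \log_2\left(1+(e^\theta-1)\exp\left(-\frac{c\,\theta}{1-e^{-\theta}}\right)\right).$$

This rate suffices for every cache size, and no smaller rate does. It decays like $2e^{-c-1}/(c\ln 2)$. The previous upper bound decayed like $(\log c)/c$, and the previous lower bounds for $c>1$ vanished as the cache grew. The hard inputs come from a version of Kodialam's ski rental game with soft predictions, in which the skier pays for the information in each prediction. The matching algorithm evicts pages according to soft scores instead of hard keep-or-discard bits.

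## 1 Introduction

An online algorithm loses to an offline one because it lacks information. Competitive analysis measures the loss when nothing about the future is known. Advice complexity asks how many bits about the future are needed to reduce the loss to a given level. The answer also limits learned predictors, since a predictor cannot be more useful than an all-knowing oracle that sends as many bits.

*Paging* was one of the first problems studied in this way, and both ends of its trade-off are understood. With a cache of size $k$, a vanishing number of bits per request gives any ratio above the harmonic number $H_k$. One bit per request gives ratio $1$. This paper concerns the ratios in between.

### 1.1 Prior Work & Our Contribution

Without advice, the best ratio is $k$ for deterministic algorithms [2] and $H_k$ for randomized ones [3,4]. Random bits can be replaced by a small amount of advice [7]. Recent work studies how few random choices are needed to reach $H_k$ [12].

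Dobrev, Královič and Pardubská [5] observed that one bit per request suffices for optimality. The bit is a hard prediction of whether the optimum keeps the page until its next request. Erroneous bits of this kind are studied in [11].

Böckenhauer, Komm, Královič, Královič and Mömke [6] took up the trade-off itself. They showed that optimality needs nearly one bit per request when $k$ is large, and that ratio $c$ can be reached with

$$\log_2\frac{c+1}{c^{\,c/(c+1)}}\tag{1}$$

bits per request. For $1<c<5/4$ they proved a lower bound of order $1/k$ bits per request. Mikkelsen [8] showed that every ratio below $H_k$ needs a positive rate, which depends on $k$. See [9] for a survey.

To our knowledge, (1) is the best earlier upper bound that is independent of $k$, and no positive lower bound independent of $k$ was known for general $c>1$. The usual hard inputs on $k+1$ pages cannot give one. On those inputs the optimum evicts at most once per $k$ requests, so $O((\log k)/k)$ bits per request describe it completely.

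Let $b_k(c)$ be the optimal number of bits per request, defined in Section 1.3, and let $b(c)$ be the function in the abstract.

**Theorem.** *Let $k\ge2$.*

*(a) For every $c\ge1$, some algorithm reads at most $b(c)\,n+O(\log n)$ bits on $n$ requests and always pays at most $c$ times the optimum. The implied constant is absolute.*

*(b) For every $c>1$,*

$$b_k(c)\ \ge\ b(c)\left(1-28\,\frac{c+1}{c-1}\sqrt{\frac{c\,e^c\ln k}{k}}\right).$$

*(c) As $k\to\infty$, $b_k(c)/b(c)\to1$ uniformly for $1\le c\le\ln k-3\ln\ln k$. In particular, $\sup_k b_k(c)=\lim_{k\to\infty} b_k(c)=b(c)$ for every $c\ge1$.*

Our starting point is Kodialam's treatment of ski rental with a soft prediction [1]. There, a predicted probability becomes a constraint on the adversary's mixed strategy. A Lagrange multiplier prices the constraint, and an indifference condition turns into a differential equation for the optimal strategy. We use this method, with a price on information, to find both $b(c)$ and the hard inputs.

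Several other ideas are borrowed. Pricing cache space comes from the primal-dual view of paging [16]. Measuring advice by relative entropy follows [8]. Turning a small success probability into advice is a covering argument of the kind used in [7,10]. Our eviction rule is a relative of the random selection rules in Equitable [13] and OnlineMin [14], and we study it by backwards analysis, as in [15]. The new point about this rule is a bound on the whole distribution of its cost, whose lower tail matches the ski rental game exactly.

### 1.2 The Paging Problem

The input is a sequence $\sigma=(\sigma_1,\dots,\sigma_n)$ of pages from an infinite universe. The cache starts empty and holds at most $k$ pages. At time $t$ it must contain $\sigma_t$. Each page load costs $1$, and $OPT(\sigma)$ is the least cost of serving $\sigma$ offline.

### 1.3 The Competitive Ratio and the Advice Rate

We use the tape model of [6]. An oracle sees $\sigma$ and writes an infinite binary tape. The online algorithm reads the tape sequentially, and its running time is not restricted. It is *$c$-competitive* if its cost satisfies

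$$ALG(\sigma)\le c\cdot OPT(\sigma)+O(1),$$

with a constant independent of $\sigma$. The *advice rate* $b_k(c)$ is the infimum of all $\beta$ for which some $c$-competitive algorithm reads at most $\beta n+o(n)$ bits on every input of length $n$.

### 1.4 Reducing the Adversary's Task to Ski Rental

This subsection motivates the game that we solve. The rigorous reduction is in Section 2.3.

Each request starts a *gap*, which lasts until the same page is requested again. Let $y\in(0,\infty]$ be its length. Replace the capacity of the cache by a rent of $1$ per page per unit time. An algorithm that is willing to hold the page for time $x$ then pays the ski rental cost

$$C(x,y)=\begin{cases}x+1 & x<y,\\ y & x\ge y.\end{cases}$$

Here the first load of a page is charged to its last, infinite, gap.

Suppose the cache is just large enough to hold every page through its finite gaps. The optimum then loads each page once, so its cost per request is the fraction $\mu$ of infinite gaps. Prescribing that cost restricts the adversary just as a soft prediction does in [1]: it must put probability $1-\mu$ on finite lengths and $\mu$ on $y=\infty$. We take the finite lengths in $(0,c]$.

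A $c$-competitive algorithm can afford the rent $y$ that the optimum pays on a finite gap, and $c$ loads for each infinite gap. It therefore needs the *excess*

$$D(x,y)=C(x,y)-\min(y,c)$$

to be at most zero on average.

## 2 Finding the Optimal Strategies with Priced Information

Let the adversary draw $y$ from a law $Q$ with density $q$ on $(0,c]$ and mass $\mu$ at $\infty$. Advice replaces $Q$ by a posterior $Q'$, which is a soft prediction of $y$. The length of the advice limits the average of the relative entropy $KL(Q'\|Q)$. We give this constraint a multiplier $1/\theta$. By the Gibbs variational principle,

$$\min_{Q'}\ \Big\{\theta\,\mathbb E_{Q'}D(x,y)+KL(Q'\|Q)\Big\}=-\ln F(x),$$

where

$$F(x)=\mathbb E_Q\,e^{-\theta D(x,y)}=\int_0^xq(y)\,dy+e^{-\theta(1+x)}\left(\int_x^c e^{\theta y}q(y)\,dy+\mu e^{\theta c}\right)\tag{2}$$

for $0\le x\le c$.

Following [1], we look for a $q$ that leaves the skier indifferent. If $F$ is constant, one derivative gives $(1-e^{-\theta})q(x)=\theta\left(F-\int_0^xq\right)$. A second derivative shows that $q$ is exponential. This leads us to define

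$$w=1-e^{-\theta},\qquad \lambda=\frac{\theta}{w},\qquad G(\theta)=(e^\theta-1)e^{-c\lambda},\qquad \gamma=\frac1{1+G(\theta)},$$

and to take

$$q(y)=\gamma\lambda e^{-\lambda y}\quad(0<y\le c),\qquad \mu=\gamma e^{\theta-c\lambda}.\tag{3}$$

We verify this choice directly. Its total mass is $\gamma(1-e^{-c\lambda})+\mu=\gamma(1+G(\theta))=1$. Since $\lambda-\theta=\lambda e^{-\theta}$, the parenthesis in (2) equals $\gamma e^\theta e^{-(\lambda-\theta)x}$. Hence $F(x)=\gamma(1-e^{-\lambda x})+\gamma e^{-\lambda x}=\gamma$. Writing $g(x,y)=e^{-\theta D(x,y)}/\gamma$, we have proved that

$$\mathbb E_Q\,g(x,y)=1\qquad\text{for all }x\in[0,c].\tag{4}$$

Thus a skier needs $\ln(1+G(\theta))$ nats of information to bring the mean excess down to zero. The function $b(c)$ is the supremum of this quantity over $\theta$, in bits.

We record some estimates for later use. By (3), $\gamma=1-w\mu$, and by convexity $1-w\mu\ge e^{-\theta\mu}$. Also $\lambda\ge\max(1,\theta)$, so $\mu\le e^{1-c}$. Therefore

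$$w\mu\le\ln\frac1\gamma\le\theta\mu,\qquad \mathbb E_Q\min(y,c)\le\frac1\lambda+\mu c\le2.\tag{5}$$

### 2.1 Analysis of the Optimal Multiplier

Differentiating gives

$$\frac{d}{d\theta}\ln G(\theta)=\frac1w\left(1-c+\frac{c\,\theta}{e^\theta-1}\right).$$

The function $\theta/(e^\theta-1)$ decreases from $1$ to $0$. For $c>1$, put $\kappa=1-1/c$. Then $G$ has a unique maximizer $\theta^*$, determined by $\theta^*/(e^{\theta^*}-1)=\kappa$. As in [1], the solution involves the lower branch of the Lambert function:

$$\theta^*=-\kappa-W_{-1}(-\kappa e^{-\kappa}).$$

At this point $\lambda=\theta^*+\kappa$, so

$$b(c)=\log_2\left(1+\frac{\theta^*}{\kappa}\,e^{1-c-c\theta^*}\right).\tag{6}$$

For $c=1$, $G$ increases to $1$ as $\theta\to\infty$, so $b(1)=1$. For fixed $\theta$, $G$ is continuous and decreasing in $c$. It follows that $\gamma\ge1/2$ always, and that $b(c)\to1$ as $c\downarrow1$.

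The equation for $\theta^*$ can also be written as

$$(c-1)\,\theta^*=\frac{(\theta^*)^2}{e^{\theta^*}-1-\theta^*}\le2.\tag{7}$$

As $c\to\infty$, this gives $\theta^*\to0$ and $c\theta^*\to2$. By (6), $b(c)\sim 2e^{-c-1}/(c\ln2)$.

### 2.2 The Algorithm's Strategy

We now prove part (a). We identify each request with its time in $\{1,\dots,n\}$.

**Tracking the optimum.** If the page $\sigma_t$ was last requested at time $t^-<t$, associate with $t$ the open interval $(t^-,t)$. A family of these intervals is *feasible* if no integer time lies in more than $k-1$ of them. Process the requests in order, and accept each interval if the accepted family stays feasible. This is a form of Belady's rule [17].

If $(t^-,t)$ is accepted, we say that $t$ *retires* $t^-$. A request that retires nothing is *fresh*. We claim that

$$\#\{\text{fresh requests}\}\le OPT.\tag{8}$$

In any schedule, the intervals through which the page stays cached form a feasible family, and every other request accounts for a separate load. So it suffices to show that the greedy family has maximum size.

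Take a maximum feasible family $\mathcal O$ that agrees with the greedy decisions for as long as possible. Suppose they first disagree at $I=(t^-,t)$. The greedy rule must accept $I$, and $\mathcal O$ must omit it. By maximality, $\mathcal O+I$ overloads some time. Let $s\in I$ be the earliest such time. The greedy family is feasible, so some $J\in\mathcal O$ that contains $s$ ends after $t$. Then $J$ contains every overloaded time. Hence $\mathcal O+I-J$ is a maximum feasible family that agrees for longer, a contradiction. This proves (8).

Let $f_1<\dots<f_r$ be the fresh requests other than the first $k$, where possibly $r=0$. Just after time $f_i$, exactly $k+i$ of the requests made so far are unretired. One of them is $f_i$. At most $k-1$ of the others are retired later, since their intervals would contain $f_i$. Thus

$$\text{at least } i\text{ requests before }f_i\text{ are never retired.}\tag{9}$$

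**Evicting by scores.** Give the requests distinct real scores. A high score is a soft prediction that the page can be discarded.

For a set $A$ of requests, consider the following selection process. *Slots* $i=1,\dots,r$ act in order. Slot $i$ takes the highest-scoring request of $A$ that precedes $f_i$ and has not yet been taken, if there is one. Let $\mathrm{Sel}(A)$ be the set of requests taken. Put $f_0=1$ and define

$$\rho(S)=\min_{0\le i\le r}\Big(|S\cap[1,f_i)|+r-i\Big).$$

Then $\rho(\emptyset)=0$ and $\rho\le r$, and adding an element to $S$ raises $\rho$ by $0$ or $1$. The process has two properties.

*(i) If $A'\subseteq A$, then after any number of slots, the requests left over from $A'$ are among those left over from $A$.*

This follows by induction on the slots. If the request that slot $i$ takes from $A$ is still available in $A'$, it is also the best choice there and is taken.

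*(ii) Let $j\in A$, and let $A_j$ be the set of members of $A$ that score above $j$. Then $j\in\mathrm{Sel}(A)$ if and only if $\rho(A_j\cup\{j\})>\rho(A_j)$.*

It suffices to show that $|S\cap\mathrm{Sel}(A)|=\rho(S)$ whenever $S$ consists of the members of $A$ above some score. The first $i$ slots take only requests before $f_i$, which gives "$\le$". For the reverse inequality, let $i$ be the last slot that takes no member of $S$, or $i=0$ if there is none. All of $S\cap[1,f_i)$ was taken by earlier slots, and each of the $r-i$ later slots takes another member of $S$. This gives "$\ge$".

The algorithm works as follows. At time $t$ it performs the retirement, if any. It then runs the slots with $f_i\le t$ on the unretired requests. It caches the pages of those requests up to $t$ that are neither retired nor taken.

This rule is online. By (9), every slot takes a request, so at most $k$ pages are cached. The request $t$ is neither retired nor taken, so $\sigma_t$ is cached.

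By (i), a request that is retired or taken remains retired or taken. Hence $\sigma_t$ is the only page that can be loaded at time $t$. A load requires that $t$ be fresh, or that $t^-$ be taken at time $t-1$. If $X$ counts the retirements of requests that were taken at the preceding time, then (8) gives

$$ALG\le OPT+X,\qquad r\le OPT.\tag{10}$$

**The cost under uninformative scores.** Let the scores be a uniformly random permutation of $1,\dots,n$. We show that, for every fixed $\sigma$,

$$X\ \text{ is stochastically dominated by }\ Z=\sum_{u=r+1}^n\mathrm{Bernoulli}(r/u),\tag{11}$$

where the summands are independent.

Order the requests by the time at which they are retired. Put the set $N$ of never-retired requests last, in a fixed order. This order $\prec$ does not depend on the scores. Call $j$ a *record* if $j\in\mathrm{Sel}(\{j':j'\succeq j\})$, and let $Y$ be the number of records.

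Just before $j$ is retired, the unretired requests, including future ones, are exactly $\{j':j'\succeq j\}$. So every retired request counted by $X$ is a record. By (9), $\mathrm{Sel}(N)$ has $r$ members, and by (i) each of them is also a record. Therefore $X\le Y-r$.

Now reveal the scores from lowest to highest. Let $U$ be the set of the $u$ highest-scoring requests. Given the positions of all lower scores, the lowest-scoring member $j$ of $U$ is uniform in $U$. By (ii), it is a record exactly when

$$\rho(\{j'\in U:j'\succeq j\})-\rho(\{j'\in U:j'\succ j\})=1.$$

Summed over $j\in U$, these differences telescope to $\rho(U)\le r$. So the conditional probability of a record at this step is at most $\min(1,r/u)$. The outcomes of the earlier steps are determined by what has been revealed. Coupling the steps one at a time with independent Bernoulli variables shows that $r+Z$ dominates $Y$. This proves (11).

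**The lower tail.** We next show that

$$\Pr[Z\le(c-1)r]\ \ge\ \frac{2^{-b(c)n}}{(n+1)^3}.\tag{12}$$

This is trivial for $r=0$, so let $1\le r<n$. Fix $\theta>0$ and put $p=wr/n$. Let $h$ be the binary entropy in nats. Since $\ln(1-wr/u)$ increases with $u$,

$$\ln\mathbb E\,e^{-\theta Z}=\sum_{u=r+1}^n\ln\left(1-\frac{wr}u\right)\ge\int_r^n\ln\left(1-\frac{wr}u\right)du=r\,h(w)-n\,h(p).$$

The definitions of $w$ and $G$ give $h(w)+(c-1)\theta=-w\ln G(\theta)$. Concavity of the logarithm gives $h(p)+p\ln G\le\ln(1+G)$. Hence, for every $\theta>0$,

$$e^{\theta(c-1)r}\,\mathbb E\,e^{-\theta Z}\ \ge\ e^{-n(h(p)+p\ln G(\theta))}\ \ge\ (1+G(\theta))^{-n}\ \ge\ 2^{-b(c)n}.\tag{13}$$

This is where the value of the ski rental game reappears.

The probabilities $P_i=\Pr[Z=i]$, for $0\le i\le n-r$, are positive and log-concave, because $Z$ is a sum of independent Bernoulli variables. Let $m=\lfloor(c-1)r\rfloor$. If $Z$ has a mode that is at most $m$, then $\Pr[Z\le m]\ge1/(n+1)$ and (12) holds.

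Otherwise $P_m<P_{m+1}$, and we choose $\theta>0$ with $e^{\theta}=P_{m+1}/P_m$. By log-concavity, $e^{-\theta i}P_i$ is largest at $i=m$, and

$$e^\theta\le\frac{P_1}{P_0}=\sum_{u=r+1}^n\frac r{u-r}\le n^2.$$

Thus

$$P_m\ \ge\ \frac{e^{\theta m}\,\mathbb E\,e^{-\theta Z}}{n+1}\ \ge\ \frac{e^{\theta(c-1)r}\,\mathbb E\,e^{-\theta Z}}{n^2(n+1)},$$

and (12) follows from (13).

**From scores to advice.** By (10), (11) and (12), random scores achieve $ALG\le c\cdot OPT$ on any fixed input with probability at least $2^{-b(c)n}/(n+1)^3$. The event $X\le(c-1)r$ depends on the input only through which requests are to equal pages. There are at most $n^n$ such patterns.

Draw

$$L=\left\lceil 2^{b(c)n}(n+1)^3(n\ln n+1)\right\rceil$$

permutations independently. The probability that some pattern fails on all of them is at most $n^ne^{-n\ln n-1}<1$. So some list of $L$ permutations contains a successful one for every input of length $n$.

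Fix such a list for each $n$. The oracle writes $n$ in self-delimiting form, followed by the index of a successful permutation. This takes $b(c)n+O(\log n)$ bits and proves part (a). ∎

### 2.3 The Adversary's Strategy

We turn the law (3) into a request sequence and prove that, for every $\theta>0$ and $1\le c\le k$,

$$b_k(c)\ln2\ \ge\ \ln(1+G(\theta))-12\,\theta\sqrt{\frac{\mu c\ln k}{k}}.\tag{14}$$

Put $\eta=6\sqrt{\ln k/(\mu ck)}$, so that the subtracted term is $2\theta\eta\mu c$. If $\eta\ge1$, the right side of (14) is negative by (5). We therefore assume $\eta<1$.

**The input.** Let $M=\lceil ck\rceil$ and $\delta=c/M$, so that $1/(2k)\le\delta\le1/k$. Time is divided into rounds $0,\dots,T-1$, each standing for $\delta$ units of rental time. Define

$$\ell(y)=\left\lceil\frac{\min(y,c)}\delta\right\rceil,\qquad \tau_0=\mathbb E_Q\min(y,c),\qquad \tau=\delta\,\mathbb E_Q\,\ell(y),\qquad \pi=\frac{\mu(c-\delta)}\tau .$$

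By (5), $\mu c\le\tau_0\le\tau\le\tau_0+\delta\le3$. Hence $\mu c/6\le\pi<1$. Let

$$K=\left\lfloor\frac k{1-(1-\eta)\pi}\right\rfloor .$$

Then $K\ge k$ and

$$(1-\eta)\pi K-1\ \le\ K-k\ \le\ (1-\eta)\pi K.\tag{15}$$

The adversary runs $K$ independent *tracks*, each with its own fixed infinite list of pages. Every track requests its first page in round $0$. Each request $j$ draws an independent $y_j\sim Q$, and the next request of its track comes $\ell(y_j)$ rounds later. That request is to the same page if $y_j<\infty$, and to the next page on the list if $y_j=\infty$. Within a round, requests are issued in order of track.

The number $n\le KT$ of requests is random. We will let $T\to\infty$ with everything else fixed. Since $\ell(y)=1$ has positive probability, the renewal theorem applies. The probability that a given track issues a request in round $t$ tends to $\delta/\tau$, and so

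$$\mathbb E\,n/T\to K\delta/\tau.\tag{16}$$

**The offline cost.** Call a track *idle* in round $t$ if it issues no request in that round and its latest request has $y_j=\infty$. That request lies in one of the previous $M-1$ rounds. So the probability of being idle tends to $\mu(M-1)\delta/\tau=\pi$.

Call a round *bad* if fewer than $K-k$ tracks are idle. By (15) and the Chernoff bound, the limiting probability of a bad round is at most

$$e^{-\eta^2K\pi/2}\le k^{-3}.$$

Let $S_t$ contain, for each track that is not idle in round $t$, the page of its latest request in rounds up to $t$. This set includes all pages requested in round $t$. Every page of $S_t\setminus S_{t-1}$ is requested for the first time in round $t$.

An offline algorithm can cache $S_t$ during each round that is not bad, and serve the bad rounds one request at a time. It pays at most the number of distinct pages plus $2K$ per bad round. The expected number of distinct pages is at most $K+\mu\,\mathbb En$. By (16),

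$$\limsup_{T\to\infty}\frac{\mathbb E\,OPT}{\mathbb E\,n}\ \le\ \mu+\frac{2\tau}{\delta k^3}\ \le\ \mu+\frac{12}{k^2}.\tag{17}$$

**The online cost with a fixed tape.** Fixing the tape gives a deterministic online algorithm. If it would fail to serve a request because the tape is wrong, let it serve that and all later requests by any fixed rule.

A request is *open* from its own round until its track issues the next request. Let $x_j$ be $\delta$ times the number of consecutive rounds, starting with the round of $j$, at whose end $j$ is open and its page is cached. Then $x_j\le c$. At most $k$ pages are cached at the end of each round, so $\sum_jx_j\le\delta kT$.

Suppose that $x_j<y_j$ and that $j$ is not one of the $K$ requests still open at the end. If $y_j$ is finite, its page was absent at some point and was loaded again by its next request. If $y_j=\infty$, the next page of the track had to be loaded for the first time. All these loads are distinct. Therefore

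$$\sum_jC(x_j,y_j)\ \le\ ALG+\delta kT+K.\tag{18}$$

The values $x_j$ depend on the histories of all the tracks. Nevertheless, the indifference property (4) implies

$$\mathbb E\,V=1,\qquad\text{where }V=\prod_jg(x_j,y_j).\tag{19}$$

To prove this, we build the product round by round, using the current values of the $x_j$. Round $t$ changes the product in two steps.

First, each request $j$ of round $t$ contributes a new factor $g(0,y_j)$. The existing product and the set of requesting tracks are determined by draws made in earlier rounds. The new draws are independent of those, and each new factor has mean $1$ by (4). So the expectation is unchanged.

Second, some of the $x_j$ increase. Condition on the requests made in each round up to $t$, and on the draws of all those requests that are no longer open. This determines the cache and the current values $x_j$. The draws of the $K$ open requests remain independent. If an open request was made $s/\delta$ rounds ago, its draw has the law $Q$ conditioned on $y>s$.

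The value $x_j$ of such a request either stays fixed or rises from $s$ to $s+\delta\le c$. We have $g(s+\delta,y)=g(s,y)$ for $y\le s$, so (4) gives

$$\mathbb E[g(s+\delta,y)\mid y>s]=\mathbb E[g(s,y)\mid y>s].$$

The expectation of the product is again unchanged. This proves (19).

**The online cost with advice.** Let $\beta>b_k(c)$. Take a $c$-competitive algorithm that reads at most $\beta n+O(1)$ bits, and let $\hat a$ be the string that it reads on our random input. For each finite string $a$, let $V_a$ be the product in (19) for the tape $a000\ldots$. Then

$$\mathbb E\left[\frac{2^{-|\hat a|}\,V_{\hat a}}{(|\hat a|+1)^2}\right]\ \le\ \sum_a\frac{2^{-|a|}\,\mathbb E V_a}{(|a|+1)^2}\ <\ 2.$$

Since $|\hat a|=O(T)$, Jensen's inequality gives

$$\mathbb E\ln V_{\hat a}\le(\beta\ln2)\,\mathbb En+O(\log T).$$

Whether a request is issued does not depend on its own draw. So Wald's identity gives $\mathbb E\sum_j\min(y_j,c)=\tau_0\,\mathbb En$. By the definition of $g$ and by (18),

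$$\mathbb E\ln V_{\hat a}\ \ge\ \left(\ln\frac1\gamma+\theta\tau_0\right)\mathbb En-\theta\,(\mathbb E\,ALG+\delta kT+K).$$

Put $\Delta=\ln(1/\gamma)-\beta\ln2$. The last two inequalities and (16) yield

$$\liminf_{T\to\infty}\frac{\mathbb E\,ALG}{\mathbb E\,n}\ \ge\ \frac\Delta\theta+\tau_0-\frac{\tau k}K .$$

By (15),

$$\tau_0-\frac{\tau k}K\ \ge\ \tau\,\frac{K-k}K-\delta\ \ge\ (1-\eta)\mu(c-\delta)-\frac3k-\delta\ \ge\ (1-\eta)\mu c-\frac5k .$$

The algorithm is $c$-competitive and $c\le k$. So by (17), the same lower limit is at most $\mu c+12/k$. Hence

$$\frac\Delta\theta\ \le\ \eta\mu c+\frac{17}k .$$

Finally, $\eta\mu c\ge\eta^2\mu c=36(\ln k)/k>17/k$. Thus $\Delta\le2\theta\eta\mu c$, and letting $\beta\downarrow b_k(c)$ proves (14). ∎

### 2.4 Sensitivity of the Advice Rate to the Cache Size

We now deduce parts (b) and (c). Part (b) is trivial when $c>k$, so let $1<c\le k$ and take $\theta=\theta^*$ in (14). By (5), $\ln(1+G(\theta))\ge w\mu$, and therefore

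$$\frac{b_k(c)}{b(c)}\ \ge\ 1-12\lambda\sqrt{\frac{c\ln k}{\mu k}} .$$

By (3), (7) and $\gamma\ge1/2$,

$$\lambda=\theta^*+\kappa\le\frac{c+1}{c-1},\qquad \mu=\gamma\,e^{-(c-1)(1+\theta^*)}\ge\tfrac12e^{-c-1}.$$

Since $12\sqrt{2e}<28$, part (b) follows.

For part (c), fix $c_0>1$ and let $k$ be large. If $c_0\le c\le\ln k-3\ln\ln k$, then $c\,e^c(\ln k)/k\le1/\ln k$. So parts (a) and (b) give uniform convergence on this range. If $1\le c\le c_0$, then $b_k(c)\ge b_k(c_0)$ and $b(c)\le1$, so

$$1\ \ge\ \frac{b_k(c)}{b(c)}\ \ge\ b_k(c_0).$$

The right side tends to $b(c_0)$ as $k\to\infty$, and $b(c_0)\to1$ as $c_0\downarrow1$. This completes the proof of the Theorem. ∎

## 3 Numerical Values

Table 1 evaluates formulas (1), (3) and (6). The column $\mu$ is the limiting offline cost per request that the adversary's construction aims for.

**Table 1: Advice bits per request for large caches**

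| Ratio $c$ | $\theta^*$ | $\mu$ | Earlier upper bound (1) | Optimal rate $b(c)$ |
|---|---|---|---|---|
| 1 | $\infty$ | 0.5 | 1 | 1 |
| 1.25 | 2.660 | 0.292 | 0.991 | 0.457 |
| 1.5 | 1.904 | 0.195 | 0.971 | 0.262 |
| 2 | 1.256 | 0.097 | 0.918 | 0.104 |
| 3 | 0.763 | 0.029 | 0.811 | 0.0225 |
| 5 | 0.431 | 0.0033 | 0.650 | 0.00165 |

For example, ratio $2$ costs about one bit per ten requests, and ratio $5$ costs about one bit per six hundred requests.

## 4 Conclusions

We have determined the advice rate of paging at every competitive ratio in the limit of large caches. It is the value of a ski rental game in which soft predictions are priced by the information that they carry. The upper bound holds for every cache size. The lower bound matches it asymptotically for all $c\le\ln k-3\ln\ln k$, while the rate is known to be zero for $c>H_k$.

We have not determined $b_k(c)$ exactly for a fixed $k$, nor its asymptotics in the remaining window of width $O(\log\log k)$ below $H_k$. Our eviction rule runs in polynomial time once the scores are given, but the list of score vectors comes from the probabilistic method. Finding an efficient encoding at rate $b(c)$ remains open.
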